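\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\Sb}{\mathbf{S}^*}
\newcommand{\Sh}{\hat{\mathbf{S}}}
\newcommand{\mn}{\widehat{m}_n}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\un}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}

\title{A cube-root barrier for Pick-Freeze mirror descent\\ at vanishing Sobol' indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
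\maketitle

\begin{abstract}
The Pick-Freeze Mirror algorithm of Costa, Gadat, Gendre and Klein estimates all Sobol' indices by entropic stochastic mirror descent on the simplex. Its iterates converge almost surely when the output has a fourth moment, and its authors ask at what rate. Suppose that at least one index is zero and at least two are positive. We prove that, for each nonincreasing sequence with $\sum r_n^3<\infty$, the error is almost surely not $O(r_n)$. This holds for all step sizes, even those chosen from past data, and for every smooth separable mirror map that is steep at the boundary. For an arbitrary steep mirror map, it holds at almost every point of each facet of the simplex.

The exponent $1/3$ is sharp. With the entropy, deterministic steps and an output moment of order larger than $6$, the best almost sure rate at such targets is exactly $(\log n/n)^{1/3}$. Over all outputs with a moment of order $\ell\ge4$, the best almost sure exponent of the entropic algorithm is $\min\{1/3,\,1/2-1/\ell\}$. The lower bounds concern the iterates, not their averages.
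\end{abstract}

\section{Introduction}

\subsection{Motivation}

Sobol' indices split the variance of the output $Y=f(X^1,\ldots,X^p)$ of a numerical code among the groups of its independent inputs \cite{Sobol}. They form a probability vector $\Sb$ indexed by the nonempty subsets of $\{1,\ldots,p\}$. An interaction that is absent from the code has index zero, and finding such absences is one of the purposes of sensitivity analysis. The boundary of the simplex is therefore a natural place for $\Sb$ to lie.

Costa, Gadat, Gendre and Klein \cite{CGGK} write $\Sb$ as the minimizer of a strongly convex quadratic function on the simplex. They minimize it on-line by stochastic mirror descent \cite{NY}, using one Pick-Freeze pair per iteration. Their mirror map, the entropy, is \emph{steep}: its gradient blows up at the boundary, so that no projection is needed. They prove that the iterates $\Sh_n$ converge almost surely, and they bound the excess risk of a Ces\`aro average. In their Section 5 they ask for an almost sure rate for $\Sh_n$, pointing to the theory of stochastic gradient descent. In that theory, strong convexity yields an error $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$ \cite{LY}.

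\medskip
A first line of earlier work shows that the guarantees for steep maps weaken at the boundary. The closest result is due to Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM21}, who study stochastic optimistic mirror descent with polynomial steps. For the entropy and a boundary solution, their best local bound on the expected Bregman divergence is $O(n^{-1/2+\varepsilon})$. By strong convexity this gives $O(n^{-1/4+\varepsilon})$ in norm. The slow approach to the boundary in the absence of noise is analyzed in \cite{AIMM24}. These works leave open whether another step sequence, or another steep map, restores the usual stochastic rate.

A second line of work gives lower bounds for specific stochastic algorithms. Lei and Zhou \cite{LZ} prove a bound of order $1/n$ on the Bregman error for strongly smooth mirror maps. Ge, Kakade, Kidambi and Netrapalli \cite{GKKN} show that horizon-free stochastic gradient descent loses a factor depending on the condition number. Duchi and Ruan \cite{DR} show that dual averaging can have a suboptimal asymptotic variance. None of these bounds changes the power of $n$.

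\medskip
The goal of this work is to show that steepness does change the power of $n$, from $1/2$ to $1/3$, when an index vanishes and $\Sb$ is not a vertex. The lower bound (Theorem \ref{theo:cube}) holds for each fixed code, with probability one, and for all predictable steps. It applies at every such target for the usual mirror maps, and at almost every point of each facet for an arbitrary steep map. Theorems \ref{theo:tails}--\ref{theo:upper} then answer the question of \cite{CGGK} for the entropy. To our knowledge, the lower bounds are new even for the entropy with general deterministic steps.

\subsection{Organisation of the paper}

Section \ref{sec:frame} describes the algorithm for a general mirror map. Section \ref{sec:results} states the lower bounds and the matching upper bounds, and Section \ref{sec:examples} applies them to specific codes. Section \ref{sec:concl} discusses their scope. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:standard} lists the martingale tools, and Appendix \ref{app:geo} contains the convex analysis needed for arbitrary mirror maps.

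\section{Pick-Freeze mirror descent with a steep mirror map}\label{sec:frame}

\subsection{Framework and notations}

\paragraph{Numerical code}
Throughout, $p\ge2$ and the inputs $X^1,\ldots,X^p$ are independent. The output $Y=f(X)$ satisfies $\Var(Y)>0$ and $\E[Y^4]<\infty$. The word \emph{code} refers to $f$ together with the law of $X$.

\paragraph{Simplex}
Let $\Ups$ be the set of nonempty subsets of $\{1,\ldots,p\}$. We equip $\R^\Ups$ with its Euclidean norm and its canonical basis $(\bb_u)_{u\in\Ups}$. We write $\Delta$ for the probability simplex of $\R^\Ups$ and $\Delta^\circ$ for its relative interior. Its \emph{facets} are the sets $\{s\in\Delta:s_w=0\}$, for $w\in\Ups$. Its tangent space is $\T=\{v:\sum_uv_u=0\}$, with orthogonal projection $\Pi$.

\paragraph{Sobol' indices}
Put $\chi_u=(\un_{v\subset u})_{v\in\Ups}$. The vector $\Sb\in\Delta$ of Sobol' indices is determined by
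\[
\langle\chi_u,\Sb\rangle=\frac{\Var(\E[Y\mid X^i,\,i\in u])}{\Var(Y)},\qquad u\in\Ups .
\]
Let $\I=\{u:S^*_u>0\}$ and $\Z=\Ups\setminus\I$. Our lower bounds assume that
\begin{equation}\tag{H}\label{H}
|\Z|\ge1\qquad\text{and}\qquad|\I|\ge2 .
\end{equation}

\paragraph{Pick-Freeze gradients}
Let $Y^{(u)}$ be the output obtained by keeping the inputs in $u$ and redrawing the others. The pair $(Y,Y^{(u)})$ is exchangeable, with covariance $\Var(Y)\langle\chi_u,\Sb\rangle$. Fix a law $a$ on subsets, with $a_u>0$ for all $u\in\Ups$. The data are independent copies $(U_n,Y_n,Y'_n)$ of $(U,Y,Y^{(U)})$, where $U\sim a$ is independent of the inputs. Let $\mn$ be the mean of $Y_1,\ldots,Y_n$, with $\widehat m_0=0$. The gradient estimate of \cite{CGGK} at $\Sh_n$ is
\begin{equation}\label{eq:grad}
g_{n+1}=\xi_{n+1}\,\chi_{U_{n+1}},\qquad
\xi_{n+1}=(Y_{n+1}-\mn)\Big((Y_{n+1}-\mn)\langle\chi_{U_{n+1}},\Sh_n\rangle-(Y'_{n+1}-\mn)\Big).
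\end{equation}
Up to an additive constant, the objective is $\Phi^a(s)=\frac12\langle s-\Sb,H(s-\Sb)\rangle$, where the matrix $H=\Var(Y)\sum_ua_u\chi_u\chi_u^T$ is positive definite.

\subsection{Mirror maps and step sizes}

\paragraph{Steep mirror maps}
A \emph{steep mirror map} is a strictly convex differentiable function $h:\Delta^\circ\to\R$ whose gradient $\nabla h(s)\in\T$ tends to infinity in norm as $s$ approaches the boundary. Such a function is of Legendre type with bounded domain, so $\nabla h$ is a homeomorphism from $\Delta^\circ$ onto $\T$ \cite[Section 26]{Rock}. Starting from a fixed $\Sh_0\in\Delta^\circ$, mirror descent is the recursion
\begin{equation}\label{eq:MD}
\theta_{n+1}=\theta_n-\eta_{n+1}\Pi g_{n+1},\qquad\text{where}\quad\theta_n=\nabla h(\Sh_n).
\end{equation}
The entropy $h(s)=\sum_us_u\log s_u$ gives $\Sh_{n+1}\propto\Sh_ne^{-\eta_{n+1}g_{n+1}}$, which is Algorithm 1 of \cite{CGGK}.

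\paragraph{Regular maps}
We call $h$ \emph{regular at $\Sb$} if there are distinct $u_1,u_2\in\I$, a real number $\beta^*$ and $L>0$ such that
\begin{equation}\label{eq:regular}
\big|\langle\nabla h(s),\bb_{u_1}-\bb_{u_2}\rangle-\beta^*\big|\le L\|s-\Sb\|\qquad\text{for all $s\in\Delta^\circ$ near $\Sb$.}
\end{equation}
We call $h$ \emph{smooth separable} if $h(s)=\sum_uh_u(s_u)$ with each $h_u$ of class $C^2$ on $(0,1)$. Such a map is regular at every $\Sb$ with $|\I|\ge2$. Examples are the entropy, the Tsallis maps $-\sum_us_u^t$ with $0<t<1$, and the logarithmic barrier.

\paragraph{Step sizes}
Let $\F_n$ be generated by the first $n$ observations and by any auxiliary randomness independent of the data. The steps are \emph{predictable} if each $\eta_{n+1}\in[0,\infty)$ is $\F_n$-measurable. They need not decrease, and they may be tuned with full knowledge of the code.

\section{Theoretical results}\label{sec:results}

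\paragraph{A lower bound for all steep mirror maps}
Our main result is a necessary condition on any almost sure rate.

\begin{theo}[Cube-root barrier]\label{theo:cube}
Let $h$ be a steep mirror map. There is a set $\mathcal N_h$, which depends only on $h$ and has zero Lebesgue measure in each facet, with the following property. Assume \eqref{H} and one of the two conditions:
\begin{itemize}
\item[$a)$] $h$ is regular at $\Sb$;
\item[$b)$] exactly one index vanishes, and $\Sb\notin\mathcal N_h$.
\end{itemize}
Then, for all predictable steps and every deterministic, positive, nonincreasing sequence $(r_n)$,
\[
\sum_{n}r_n^3<\infty\qquad\Longrightarrow\qquad\limsup_{n\to\infty}\frac{\|\Sh_n-\Sb\|}{r_n}=\infty\quad\text{a.s.}
\]
\end{theo}

The idea is as follows. While the error is at most $r$, the mean gradient is $O(r)$, so over $r^{-2}$ iterations the drift cannot dominate the noise. In a direction parallel to the face containing $\Sb$, the dual variable $\theta_n$ has to stay in a strip of width $O(r)$. All directions share the same step size, so $\theta_n$ moves by only $O(r)$ in any direction during these iterations. Its speed is thus $O(r^3)$, whereas steepness requires it to travel an infinite distance. For an arbitrary map there need not be such a strip. We show instead that convexity forces $\theta_n$ through many narrow passages.

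\paragraph{The effect of heavy tails}
Outputs with heavy tails meet a stronger obstruction.

\begin{theo}[Heavy tails]\label{theo:tails}
Assume \eqref{H}, and let $h$ be steep and regular at $\Sb$. Suppose that $\liminf_{t\to\infty}t^\ell\,\PP(|Y|>t)>0$ for some $\ell>4$. Then the conclusion of Theorem \ref{theo:cube} also holds with $\sum_nr_n^{2\ell/(\ell-2)}<\infty$ in place of $\sum_nr_n^3<\infty$.
\end{theo}

\paragraph{Exact rate for the entropy}
For the algorithm of \cite{CGGK}, the lower bound can be refined.

\begin{theo}[Lower bounds for the entropy]\label{theo:entropy}
Assume \eqref{H}, and let $h$ be the entropy. There is $c>0$, depending only on the code and on $a$, such that:
\begin{itemize}
\item[$i)$] for all predictable steps, $\limsup_nn^{1/3}\|\Sh_n-\Sb\|>0$ a.s.;
\item[$ii)$] for all deterministic steps, $\limsup_n(n/\log n)^{1/3}\|\Sh_n-\Sb\|\ge c$ a.s.;
\item[$iii)$] for all deterministic steps, $\limsup_nn^{1/3}\,\E\|\Sh_n-\Sb\|\ge c$.
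\end{itemize}
\end{theo}

By $iii)$, no deterministic step sequence makes the excess risk $\E[\Phi^a(\Sh_n)]-\min\Phi^a$ of order $o(n^{-2/3})$, although $\Phi^a$ is a strongly convex quadratic.

\begin{theo}[Almost sure upper bound]\label{theo:upper}
Let $h$ be the entropy, and assume $\E|Y|^\ell<\infty$ for some $\ell\ge4$. Let $\eta_n=\eta_0\,n^{-\mu}(\log(n+1))^{-\nu}$, with $\eta_0>0$, $1/2<\mu<1$ and $\nu\in\R$. Then, for any $\Sb\in\Delta$,
\[
\|\Sh_n-\Sb\|=O\Big(\frac{\un_{\Z\ne\emptyset}}{n\eta_n}+\sqrt{\eta_n\log n}+\eta_n\,n^{2/\ell}\log n\Big)\quad\text{a.s.}
\]
In particular:
\begin{itemize}
\item[$i)$] if $\ell>6$, the choice $(\mu,\nu)=(2/3,1/3)$ gives $O\big((\log n/n)^{1/3}\big)$;
\item[$ii)$] if $4\le\ell\le6$, the choice $(\mu,\nu)=(1/2+1/\ell,1/2)$ gives $O\big(n^{1/\ell-1/2}\sqrt{\log n}\big)$.
\end{itemize}
\end{theo}

Item $i)$ matches Theorem \ref{theo:entropy} $ii)$ up to a constant factor. When no index vanishes, the first term is absent, and $\mu$ close to $1$ gives every exponent below $1/2$.

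\section{Examples}\label{sec:examples}

\subsection{Baseline}
Consider the classical Pick-Freeze estimator \cite{Janon}, computed from running means on the same data and followed by M\"obius inversion. By the law of the iterated logarithm, its error is almost surely $O(\sqrt{\log\log n/n})$ for every code. Projecting it on $\Delta$ does not increase this error. The loss found above is therefore due to the recursion \eqref{eq:MD}, and not to the data.

\subsection{Test functions}
Two of the three test functions in \cite{CGGK}, namely $f_{disc}$ and $f_{disc,2}$, are sums of a function of $(X^1,X^3)$ and a function of $(X^2,X^3)$. Their indices for $\{1,2\}$ and $\{1,2,3\}$ vanish, their first-order indices are positive, and their outputs have moments of all orders. For both, the best almost sure rate of the entropic algorithm over deterministic steps is $(\log n/n)^{1/3}$.

Any $s\in\Delta$ is the vector of indices of the polynomial $\sum_u\sqrt{s_u}\prod_{i\in u}X^i$, with inputs uniform on $[-\sqrt3,\sqrt3]$. By Theorem \ref{theo:cube} $b)$, every steep mirror map thus admits a bounded polynomial code on which no predictable steps achieve an almost sure rate $n^{-\kappa}$ with $\kappa>1/3$.

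\subsection{An additive code with heavy tails}

\begin{cor}[Optimal exponent under a moment assumption]\label{cor:exponent}
Let $\ell\ge4$ and $\kappa_\ell=\min\{1/3,\,1/2-1/\ell\}$. There is a deterministic step sequence with which the entropic algorithm has error $O(n^{-\kappa_\ell}\sqrt{\log n})$ a.s., for every code with $\E|Y|^\ell<\infty$. For each $\kappa>\kappa_\ell$, there is such a code for which $\limsup_nn^\kappa\|\Sh_n-\Sb\|=\infty$ a.s., for every smooth separable steep map and all predictable steps.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{theo:upper}. For the second, take $Y=X^1+X^2$, with symmetric inputs such that $\PP(|X^i|>t)=t^{-\ell'}$ for $t\ge1$, where $\ell'>\ell$. This code satisfies \eqref{H}, and $\PP(|Y|>t)\ge t^{-\ell'}/2$. If $\kappa>1/3$, apply Theorem \ref{theo:cube}. Otherwise choose $\ell'$ with $\kappa>1/2-1/\ell'$, and apply Theorem \ref{theo:tails}.
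\end{proof}

Under the fourth moment assumption of \cite{CGGK} alone, the best almost sure exponent that can be guaranteed for their algorithm is therefore $1/4$.

\section{Conclusions and perspectives}\label{sec:concl}

\paragraph{Scope of the lower bounds}
The lower bounds concern the iterates of \eqref{eq:MD}, with a fixed mirror map and a scalar step. They are statements about a $\limsup$, so they do not exclude a smaller error at one horizon fixed in advance. They do not apply to averaged iterates, for which faster rates are known in related least-squares problems \cite{FB}. We have not tracked the dependence of the constants on $p$.

\paragraph{Choice of $a$}
The proof of Theorem \ref{theo:cube} uses the sampling law only through the bounds \eqref{eq:bounds} and Lemma \ref{lem:noise}. These remain true for a predictable law whose weights on $\I$ are bounded below when $\Sh_n$ is near $\Sb$. The theorem thus also covers the adaptive strategy $a\propto\Sh_n$ tested in \cite{CGGK}.

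\paragraph{Open cases}
We do not treat vertices of the simplex. For maps that are not regular, we do not know whether the barrier holds at almost every point of the faces where several indices vanish.

\appendix

\section{Proof of the theoretical results}\label{app:proofs}

We write $\E_n$ and $\PP_n$ for conditioning on $\F_n$. The positive constants $c$ and $C$ may change from line to line. In the proofs of the lower bounds, they depend only on the code, $a$ and $h$. Set
\[
e_n=\Sh_n-\Sb,\qquad\delta_n=\mn-\E[Y],\qquad\bar e_n=\max\{\|e_n\|,\delta_n^2\},\qquad W_n=Y_n^2+(Y'_n)^2 .
\]
We have $\E[\delta_n^2]=\Var(Y)/n$ for $n\ge1$, $\sup_n\E[\delta_n^4]<\infty$, and $\delta_n^2=o(n^{-1/2})$ a.s. Expanding \eqref{eq:grad} gives
\begin{equation}\label{eq:mean}
\E_ng_{n+1}=He_n+\delta_n^2\sum_ua_u\big(\langle\chi_u,\Sh_n\rangle-1\big)\chi_u .
\end{equation}
From \eqref{eq:grad} and \eqref{eq:mean},
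\begin{equation}\label{eq:bounds}
\|\E_ng_{n+1}\|\le C\bar e_n,\qquad\|g_{n+1}\|\le C(1+\delta_n^2+W_{n+1}),\qquad\E_n\|g_{n+1}\|^2\le C(1+\delta_n^4).
\end{equation}

\subsection{Noise along the face}

Assume \eqref{H} and fix distinct $u_1,u_2\in\I$. When we use regularity, we take the pair given by \eqref{eq:regular}. Exchanging them if necessary, we have $u_2\not\subset u_1$. Put
\[
\beta_n=\langle\theta_n,\bb_{u_1}-\bb_{u_2}\rangle .
\]
Then $\beta_{n+1}-\beta_n=-\eta_{n+1}\xi_{n+1}$ whenever $U_{n+1}=u_1$.

\begin{lemma}[Non-degenerate noise]\label{lem:noise}
There are $c_0,r_0\in(0,1]$ such that, on $\{\bar e_n\le r_0\}$,
\[
\PP_n\big(U_{n+1}=u_1,\ -1/c_0\le\xi_{n+1}\le-c_0\big)\ge c_0 .
\]
Under the tail assumption of Theorem \ref{theo:tails}, we also have $\PP_n(U_{n+1}=u_1,\,|\xi_{n+1}|>t)\ge c\,t^{-\ell/2}$ on this event, for all $t\ge c_0$.
\end{lemma}

\begin{proof}
Let $\varphi_\lambda(y,y')=y(\lambda y-y')$. Given $\F_n$ and $U_{n+1}=u_1$, the variable $\xi_{n+1}$ has the law of
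\[
\xi(\lambda,m)=\varphi_\lambda(Y-m,Y^{(u_1)}-m),\qquad\text{at }\lambda=\langle\chi_{u_1},\Sh_n\rangle\text{ and }m=\mn .
\]
The number $\lambda^*=\langle\chi_{u_1},\Sb\rangle$ lies in $[S^*_{u_1},1-S^*_{u_2}]\subset(0,1)$. For $\lambda\in(0,1)$, the function $|\varphi_\lambda(y,y')|+|\varphi_\lambda(y',y)|$ is homogeneous of degree $2$ and vanishes only at the origin. By compactness it is at least $cy^2$, uniformly for $\lambda$ near $\lambda^*$. Exchangeability then gives
\[
\PP(|\xi(\lambda,m)|>t)\ge\tfrac12\,\PP\big(c(Y-m)^2>2t\big).
\]
This proves the second claim. It also shows that the centered variable $\xi(\lambda^*,\E[Y])$ is not a.s.\ zero, so its law charges some open interval $(-1/c_0,-c_0)$. By continuity in $(\lambda,m)$ and Fatou's lemma, the probability of this interval stays bounded below near $(\lambda^*,\E[Y])$. Decreasing $c_0$ gives the first claim.
\end{proof}

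We decrease $r_0$ when needed. In particular, in the regular case, \eqref{eq:regular} holds for $\|s-\Sb\|\le r_0$. The next lemma says that confining $\beta_n$ restricts the motion of the whole vector $\theta_n$.

\begin{lemma}[Confinement in a strip]\label{lem:strip}
Let $0<\rho\le r_0$, and let $\sigma\le\tau$ be bounded stopping times with $\tau-\sigma\le2\rho^{-2}$. Let $b$ and $\omega>0$ be $\F_\sigma$-measurable. Suppose that
\[
\bar e_n\le\rho,\qquad|\beta_n-b|\le\omega,\qquad\eta_{n+1}\le\omega\qquad\text{whenever }\sigma\le n<\tau .
\]
Then
\[
\E_\sigma\sum_{\sigma\le n<\tau}\eta_{n+1}^2\le C\omega^2\qquad\text{and}\qquad\E_\sigma\|\theta_\tau-\theta_\sigma\|^2\le C\omega^2 .
\]
\end{lemma}

\begin{proof}
All sums run over $\sigma\le n<\tau$. Put $z_n=(\beta_n-b)/\omega$, $\bar\eta_{n+1}=\eta_{n+1}/\omega$ and $Q=\E_\sigma\sum\bar\eta_{n+1}^2$, which is finite. The function $\psi(z)=\sqrt{1+z^2}$ is convex and $1$-Lipschitz. It satisfies $\psi(z+d)-\psi(z)-\psi'(z)d\ge cd^2$ for $|z|\le1$ and $|d|\le1/c_0$. By Lemma \ref{lem:noise} and \eqref{eq:bounds}, for $\sigma\le n<\tau$,
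\[
\E_n\psi(z_{n+1})-\psi(z_n)\ge c\bar\eta_{n+1}^2-C\rho\bar\eta_{n+1}.
\]
The Cauchy--Schwarz inequality gives $(\rho\sum\bar\eta_{n+1})^2\le2\sum\bar\eta_{n+1}^2$. Summing over $n$, we get
\[
\E_\sigma[\psi(z_\tau)-\psi(z_\sigma)]\ge cQ-C\sqrt Q .
\]
On the other hand, if $\tau>\sigma$ then $|z_{\tau-1}|\le1$, and therefore
\[
\psi(z_\tau)-\psi(z_\sigma)\le|z_\tau|\le1+\Big(\sum(z_{n+1}-z_n)^2\Big)^{1/2}.
\]
By \eqref{eq:bounds}, the right-hand side has conditional expectation at most $1+C\sqrt Q$. Hence $Q\le C$.

Finally, split $(\theta_\tau-\theta_\sigma)/\omega$ into its martingale part and its drift. By \eqref{eq:bounds} and the same Cauchy--Schwarz bound, each has conditional second moment at most $CQ$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:cube} (cube-root barrier)}

The first two steps settle case $a)$. The last two treat case $b)$, using Proposition \ref{prop:gates}.

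\medskip
\noindent\textbf{Step 1: Reduction and time blocks.}
Replacing $r_n$ by $j\max\{r_n,n^{-1/2}\}$, for an integer $j$, preserves the assumptions. It is thus enough to prove, when $r_n\ge n^{-1/2}$, that the event
\[
\Ev=\{\bar e_n\le r_n\text{ for all large }n\}
\]
has probability zero. Indeed $\delta_n^2\le r_n$ for all large $n$, a.s. Since $r_{n+1}\le r_n$, L\'evy's lemma (Appendix \ref{app:standard}) gives
\begin{equation}\label{eq:BC}
\sum_n\PP_n(\|e_{n+1}\|>r_n)<\infty\qquad\text{a.s.\ on }\Ev .
\end{equation}
Fix a large $n_0$, with $r_{n_0}\le r_0$. Define $\rho_l=r_{n_l}$ and $n_{l+1}=n_l+\lceil\rho_l^{-2}\rceil$. The inequality between arithmetic and geometric means gives
\[
3\rho_{l+1}\le2\rho_l+\rho_{l+1}^3\rho_l^{-2}\le2\rho_l+\sum_{n_l\le n<n_{l+1}}r_n^3 .
\]
Summing over $l<k$, we obtain
\begin{equation}\label{eq:rho}
\sum_{l\le k}\rho_l\le3+\sum_{n_0\le n<n_k}r_n^3 .
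\end{equation}

\noindent\textbf{Step 2: Regular maps.}
Let $K_0=2L/c_0$. Suppose that $\bar e_n\le r_n\le r_0$ and $\eta_{n+1}>K_0r_n$. By Lemma \ref{lem:noise}, we have $|\beta_{n+1}-\beta_n|>2Lr_n$ with conditional probability at least $c_0$. By \eqref{eq:regular}, this forces $\|e_{n+1}\|>r_n$. In view of \eqref{eq:BC}, almost surely on $\Ev$, all large $n$ satisfy
\begin{equation}\label{eq:adm}
\bar e_n\le r_n\qquad\text{and}\qquad\eta_{n+1}\le K_0r_n .
\end{equation}
Let $\zeta$ be the first $n\ge n_0$ at which \eqref{eq:adm} fails. It is a stopping time because the steps are predictable. As $n_0\to\infty$, the events $\{\zeta=\infty\}$ increase to $\Ev$, up to a null set.

Lemma \ref{lem:strip}, with $b=\beta^*$ and $\omega=K_0\rho_l$, gives
\begin{equation}\label{eq:move}
\E\|\theta_{n_{l+1}\wedge\zeta}-\theta_{n_l\wedge\zeta}\|\le C\rho_l .
\end{equation}
By \eqref{eq:rho}, the sequence $(\theta_{n_l})$ converges a.s.\ on $\{\zeta=\infty\}$. On this event, $\Sh_n$ tends to the boundary point $\Sb$, so $\|\theta_n\|\to\infty$ by steepness. Hence $\PP(\zeta=\infty)=0$, which proves case $a)$.

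\medskip
\noindent\textbf{Step 3: Excluding large steps for an arbitrary map.}
For each $w\in\Ups$, fix $u_1,u_2\in\Ups\setminus\{w\}$ with $u_2\not\subset u_1$. Let $\mathcal N_h$ be the union over $w$ of the exceptional sets in Proposition \ref{prop:gates}. Assume now that $\Z=\{w\}$ and $\Sb\notin\mathcal N_h$, and put
\[
\alpha_n=\langle\theta_n,\bb_{u_2}-\bb_w\rangle .
\]
The proposition provides a closed set $\Gamma\subset[1,\infty)$, whose elements we call \emph{gates}, and numbers $\beta^*_\gamma$. Whenever $\|e_n\|\le r\le r_0$, we have $\alpha_n\ge1$ and
\begin{equation}\label{eq:funnel}
|\beta_n-\beta^*_\gamma|\le5\sqrt{\gamma r\max\{\gamma-\alpha_n,\gamma r\}}\qquad\text{for every gate }\gamma\ge\alpha_n .
\end{equation}
Write $\omega_n(\gamma)=\sqrt{\gamma r_n\max\{\gamma-\alpha_n,\gamma r_n\}}$, and note that $\omega_n(\gamma)\ge\gamma r_n$.

Suppose that $\bar e_n\le r_n\le r_0$, and let $\gamma\ge\alpha_n$ be a gate. Abbreviate $\eta=\eta_{n+1}$ and $\omega=\omega_n(\gamma)$. On the event of Lemma \ref{lem:noise},
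\[
|\beta_{n+1}-\beta_n|\ge c_0\eta\qquad\text{and}\qquad\alpha_{n+1}-\alpha_n=\eta\,\xi_{n+1}\un_{w\subset u_1}\in[-\eta/c_0,0].
\]
If also $\|e_{n+1}\|\le r_n$, then \eqref{eq:funnel} applies at times $n$ and $n+1$ with the same gate. It gives
\[
c_0\eta\le10\sqrt{\omega^2+\omega\eta/c_0},
\]
and so $\eta\le K_1\omega$ for a constant $K_1\ge5$ that depends only on $c_0$. Consequently, $\eta>K_1\omega$ implies $\PP_n(\|e_{n+1}\|>r_n)\ge c_0$. By \eqref{eq:BC}, almost surely on $\Ev$, all large $n$ satisfy
\begin{equation}\label{eq:adm2}
\bar e_n\le r_n\qquad\text{and}\qquad\eta_{n+1}\le K_1\omega_n(\gamma)\ \text{ for every gate }\gamma\ge\alpha_n .
\end{equation}
Let $\zeta'$ be the first $n\ge n_0$ at which \eqref{eq:adm2} fails. It remains to prove that $\PP(\zeta'=\infty)=0$ for every large $n_0$.

\medskip
\noindent\textbf{Step 4: Measuring the gates that are crossed.}
Let $F(t)=\int_{\Gamma\cap(-\infty,t]}d\gamma/\gamma$. We claim that
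\begin{equation}\label{eq:cross}
\E\big[\big(F(\alpha_{n_{l+1}\wedge\zeta'})-F(\alpha_{n_l\wedge\zeta'})\big)_+\big]\le C\rho_l .
\end{equation}
Together with \eqref{eq:rho}, this shows that $F(\alpha_{n_l})$ is a.s.\ bounded on $\{\zeta'=\infty\}$. On this event, $F(\alpha_n)\to\infty$ by Proposition \ref{prop:gates} $i)$ and $ii)$. The claim therefore completes the proof.

Let $K\ge2$ be a constant chosen below, and take $n_0$ so large that $Kr_{n_0}\le1$. Put $\rho=\rho_l$ and $\bar\tau=n_{l+1}\wedge\zeta'$. We cut the interval $[n_l\wedge\zeta',\bar\tau)$ into consecutive periods. For a period that starts at $\sigma<\bar\tau$, define
\[
\gamma=\min\big(\Gamma\cap[(1+K\rho)\alpha_\sigma,\infty)\big),\qquad D=\gamma-\alpha_\sigma,\qquad
\tau=\bar\tau\wedge\inf\{n>\sigma:|\alpha_n-\alpha_\sigma|\ge D\}.
\]
The period is $[\sigma,\tau)$. Observe that $D\ge K\gamma\rho/2\ge\gamma\rho$.

For $\sigma\le n<\tau$ we have $0\le\gamma-\alpha_n\le2D$, and hence $\omega_n(\gamma)\le\sqrt{2\gamma\rho D}$. By \eqref{eq:funnel} and \eqref{eq:adm2}, Lemma \ref{lem:strip} applies with $b=\beta^*_\gamma$ and $\omega=K_1\sqrt{2\gamma\rho D}$. Thus
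\[
\E_\sigma(\alpha_\tau-\alpha_\sigma)^2\le C_1\gamma\rho D,
\]
where $C_1$ does not depend on $K$. Choose $K=\max\{2,4C_1\}$. Markov's inequality gives
\[
\PP_\sigma(\tau<\bar\tau)\le C_1\gamma\rho/D\le1/2,
\]
so the expected number of periods is at most $2$.

There is no gate in $[(1+K\rho)\alpha_\sigma,\gamma)$. Using $(t-D)_+\le t^2/D$, we get
\[
\big(F(\alpha_\tau)-F(\alpha_\sigma)\big)_+\le\log(1+K\rho)+\frac{(\alpha_\tau-\gamma)_+}{\gamma}\le K\rho+\frac{(\alpha_\tau-\alpha_\sigma)^2}{\gamma D}.
\]
The right-hand side has conditional expectation at most $(K+C_1)\rho$. Summing over the periods proves \eqref{eq:cross}. \qed

\subsection{Proof of Theorem \ref{theo:tails} (heavy tails)}

Since $2\ell/(\ell-2)>2$, the reduction to the event $\Ev$ remains valid. The derivations of \eqref{eq:BC} and \eqref{eq:adm} used only that $r_n$ decreases to $0$. When \eqref{eq:adm} holds and $n$ is large, \eqref{eq:regular} and Lemma \ref{lem:noise} give
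\[
\PP_n(\|e_{n+1}\|>r_n)\ge\PP_n\big(U_{n+1}=u_1,\ \eta_{n+1}|\xi_{n+1}|>2Lr_n\big)\ge c\,(\eta_{n+1}/r_n)^{\ell/2}.
\]
By \eqref{eq:BC} and H\"older's inequality, almost surely on $\Ev$,
\[
\sum_n\eta_{n+1}r_n\le\Big(\sum_n(\eta_{n+1}/r_n)^{\ell/2}\Big)^{2/\ell}\Big(\sum_nr_n^{2\ell/(\ell-2)}\Big)^{1-2/\ell}<\infty .
\]
By \eqref{eq:adm}, we then also have $\sum_n\eta_{n+1}^2<\infty$. In view of \eqref{eq:bounds}, both the drift and the martingale part of $\theta_n$ converge a.s.\ on $\Ev$. Steepness gives $\|\theta_n\|\to\infty$ on $\Ev$, so $\PP(\Ev)=0$. \qed

\subsection{Proof of Theorem \ref{theo:entropy} (lower bounds for the entropy)}

For $w\in\Z$, we have $\langle\theta_n,\bb_{u_1}-\bb_w\rangle=\log(\Sh_{n,u_1}/\Sh_{n,w})$ and $\Sh_{n,w}\le\|e_n\|$. Hence
\begin{equation}\label{eq:depth}
\sqrt2\,\|\theta_n\|\ge\log(1/\|e_n\|)-C\qquad\text{when }\|e_n\|\le r_0 .
\end{equation}
We use $\Ev$ and $\zeta$ as defined in Steps 1 and 2 above, for the sequences $(r_n)$ specified below. The constants $C$ do not depend on $\varepsilon$.

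\medskip
\noindent\textbf{Proof of $i)$.}
Take $r_n=\varepsilon n^{-1/3}$. By \eqref{eq:rho} and \eqref{eq:move},
\[
\E\|\theta_{n_k\wedge\zeta}-\theta_{n_0}\|\le C(1+\varepsilon^3\log n_k).
\]
On $\{\zeta=\infty\}$, \eqref{eq:depth} gives $\liminf_k\|\theta_{n_k}-\theta_{n_0}\|/\log n_k\ge1/(3\sqrt2)$. Fatou's lemma yields $\PP(\zeta=\infty)\le C\varepsilon^3$. Letting $n_0\to\infty$ gives $\PP(\Ev)\le C\varepsilon^3$. Since $\varepsilon$ is arbitrary, $\PP(\|e_n\|=o(n^{-1/3}))=0$.

\medskip
For deterministic steps and an integer interval $J=[n',n'')$, we write
\[
t_J=\sum_{n\in J}\eta_{n+1},\qquad Q_J=\sum_{n\in J}\eta_{n+1}^2,\qquad d_{n+1}=-\langle g_{n+1}-\E_ng_{n+1},\bb_{u_1}-\bb_{u_2}\rangle .
\]
Then $t_J^2\le|J|Q_J$, and by \eqref{eq:bounds},
\begin{equation}\label{eq:incr}
\beta_{n''}-\beta_{n'}\ge\sum_{n\in J}\eta_{n+1}d_{n+1}-C\sum_{n\in J}\eta_{n+1}\bar e_n .
\end{equation}
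If $r_0$ is small enough, Lemma \ref{lem:noise} and \eqref{eq:bounds} give $\E_n|d_{n+1}|\ge c_0^2/2$ and $\E_nd_{n+1}^2\le C$ on $\{\bar e_n\le r_0\}$.

\medskip
\noindent\textbf{Proof of $ii)$.}
Take $r_n=\varepsilon(\log n/n)^{1/3}$ for $n\ge3$, and suppose that $\PP(\Ev)>0$. Then $\pi=\PP(\zeta=\infty)>0$ for some large $n_0$. We show that this forces $\varepsilon\ge c$.

Let $k$ be large and $\rho=r_{2^k}$. Cut $[2^k,2^{k+1})$ into at most $C2^k\rho^2$ blocks $J$ of length at most $c_2\rho^{-2}$, where the constant $c_2\le1$ is chosen below. Lemma \ref{lem:strip}, applied on $J$ stopped at $\zeta$, gives
\begin{equation}\label{eq:crude}
Q_J\le C\rho^2/\pi,\qquad\text{and hence}\qquad t_J\le C/\sqrt\pi .
\end{equation}
For $n\ge\zeta$, replace $d_{n+1}$ by an independent random sign, on an enlarged probability space. By Lemma \ref{lem:anti}, there is $c_1\in(0,1)$, not depending on $c_2$, such that the event
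\[
A_J=\Big\{\sum_{n\in J}\eta_{n+1}d_{n+1}\ge c_1\sqrt{Q_J}\Big\}
\]
has probability at least $c_1$, conditionally on the past at the start of $J$. We have $\rho t_J\le\sqrt{c_2Q_J}$. So if $c_2$ is small enough, \eqref{eq:incr} shows that on $A_J\cap\{\zeta=\infty\}$ the increment of $\beta$ over $J$ is at least $c_1\sqrt{Q_J}/2\ge c_1\rho t_J/2$.

Define $\lambda>0$ by $c_1^\lambda=2^{-1/6}$. Group consecutive blocks into at most $C2^k\rho^2/k$ runs of at most $\lambda k$ blocks each. Call a run \emph{heavy} if the sum of its $t_J$ exceeds $4L/c_1$. On $\{\zeta=\infty\}$ we have $|\beta_n-\beta^*|\le L\rho$ for all $n\ge2^k$, so some $A_J$ must fail in every heavy run. If there are $N_k$ heavy runs, it follows that $\pi\le(1-2^{-k/6})^{N_k}$, and so $N_k\le2^{k/6}\log(1/\pi)$.

We bound the heavy runs with \eqref{eq:crude}, and the other runs by definition. This gives
\[
\rho\sum_{2^k\le n<2^{k+1}}\eta_{n+1}\le\frac{C2^k\rho^3}{k}+\frac{C\rho\,k\,2^{k/6}\log(1/\pi)}{\sqrt\pi}\le C\varepsilon^3+o(1)\qquad\text{as }k\to\infty .
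\]
By \eqref{eq:crude}, the sum of $\eta_{n+1}^2$ over the same range is at most $C2^k\rho^4/\pi$, which is summable in $k$. Thus, almost surely on $\{\zeta=\infty\}$, the martingale part of $\theta_n$ converges and $\|\theta_n\|\le(C\varepsilon^3+o(1))\log n$. Comparing with \eqref{eq:depth} gives $C\varepsilon^3\ge1/(3\sqrt2)$.

\medskip
\noindent\textbf{Proof of $iii)$.}
Suppose that $\E\|e_n\|\le\varepsilon n^{-1/3}$ for all large $n$. Let $k$ be large and $\rho=\varepsilon2^{-k/3}$, and cut $[2^k,2^{k+1})$ into blocks as above. For $n\ge2^k$ we have $\E\bar e_n\le2\rho$. Hence the original variables $d_{n+1}$ satisfy $\E|d_{n+1}|\ge c$ and $\E d_{n+1}^2\le C$.

By Lemma \ref{lem:anti}, the first sum in \eqref{eq:incr} is at least $c_1\sqrt{Q_J}$ with probability at least $c_1$, for some constant $c_1$. The subtracted term has expectation at most $C\sqrt{c_2Q_J}$. If $c_2$ is small enough, we deduce that $\beta_{n''}-\beta_{n'}\ge c_1\sqrt{Q_J}/2$ with probability at least $c_1/2$.

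On the other hand, Markov's inequality and \eqref{eq:regular} give $\beta_{n''}-\beta_{n'}\le16L\rho/c_1$ with probability at least $1-c_1/4$. The two events intersect, so $Q_J\le C\rho^2$. By \eqref{eq:bounds}, it follows that $\E\|\theta_{n''}-\theta_{n'}\|\le C\rho$. Summing over the blocks and the dyadic ranges gives $\E\|\theta_{2^k}\|\le C\varepsilon^3k+O(1)$.

Finally, $\|e_{2^k}\|\le2\rho$ with probability at least $1/2$. So \eqref{eq:depth} gives $\E\|\theta_{2^k}\|\ge ck-O(1)$, and $\varepsilon$ is bounded below. \qed

\subsection{Proof of Theorem \ref{theo:upper} (almost sure upper bound)}

We first identify the order of the vanishing coordinates. We then treat the other coordinates by linearization, as is classical in stochastic approximation (see, e.g., \cite{Pelletier}). In this proof, constants may depend on the steps. Asymptotic statements about random quantities hold almost surely, with random implied constants.

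\medskip
\noindent\textbf{Step 1: Convergence.}
The convergence $\Sh_n\to\Sb$ is Theorem 3.3 of \cite{CGGK}. We recall its argument. By Hoeffding's lemma, $D_n=\sum_{u\in\I}S^*_u\log(S^*_u/\Sh_{n,u})$ satisfies
\[
D_{n+1}\le D_n-\eta_{n+1}\langle g_{n+1},e_n\rangle+\tfrac12\eta_{n+1}^2\|g_{n+1}\|^2 .
\]
By \eqref{eq:mean}, \eqref{eq:bounds} and the Robbins--Siegmund lemma, $D_n$ converges and $\sum_n\eta_{n+1}\|e_n\|^2<\infty$. Since $\sum_n\eta_n=\infty$, the error tends to $0$ along a subsequence. Hence $D_n\to0$, and $e_n\to0$.

The same bounds show that the series $\sum_n\eta_{n+1}(g_{n+1}-He_n)$ converges.

\medskip
\noindent\textbf{Step 2: The vanishing coordinates.}
Let $x_n=(\Sh_{n,w})_{w\in\Z}$, and let $\T_\I$ be the space of vectors of $\T$ supported in $\I$. If $\Z$ is empty, we put $x_n=0$ and skip this step.

For $w\in\Z$, let $v^w$ be the vector of $\T$ that agrees with $\bb_w$ on $\Z$ and satisfies $\langle Hv^w,v\rangle=0$ for all $v\in\T_\I$. The Gram matrix $B=(\langle Hv^w,v^{w'}\rangle)_{w,w'\in\Z}$ is positive definite. Since $e_n-\sum_wx_{n,w}v^w\in\T_\I$, we have $\langle He_n,v^w\rangle=(Bx_n)_w$. Moreover, $\langle\theta_n,v^w\rangle-\log x_{n,w}$ converges, because the coordinates in $\I$ have positive limits. Together with Step 1, this gives, coordinatewise,
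\[
\log x_n=q_n-B\sum_{k<n}\eta_{k+1}x_k,\qquad\text{where }q_n\to q_\infty\in\R^\Z .
\]
Put $\tilde x_n=x_ne^{q_\infty-q_n}$ and $V_n=\sum_w\tilde x_{n,w}$. Then $\tilde x_{n+1}=\tilde x_ne^{-\eta_{n+1}Bx_n}$ and $x_n=\tilde x_n+o(V_n)$. Therefore
\[
V_n-V_{n+1}=\eta_{n+1}\big(\langle\tilde x_n,B\tilde x_n\rangle+o(V_n^2)\big)\ge c\,\eta_{n+1}V_n^2\qquad\text{for large }n .
\]
It follows that $1/V_{n+1}-1/V_n\ge c\,\eta_{n+1}$ for large $n$, and so $\|x_n\|=O(1/(n\eta_n))$. If $|\I|=1$, the proof is complete.

\medskip
\noindent\textbf{Step 3: Linearization on the support.}
Let $P$ be the orthogonal projection on $\T_\I$, and let $z_n=P\theta_n-\lim_kP\theta_k$. For $u\in\I$,
\[
\Sh_{n,u}=(1-\|x_n\|_1)\frac{S^*_ue^{z_{n,u}}}{\sum_{v\in\I}S^*_ve^{z_{n,v}}}.
\]
Hence $e_n=\Lambda z_n+O(\|z_n\|^2+\|x_n\|)$, where $\Lambda=\mathrm{diag}(\Sb)-\Sb(\Sb)^T$. The matrix $\Lambda$ preserves $\T_\I$ and is positive definite on it. The operator $A=PH\Lambda$ on $\T_\I$ is self-adjoint and positive definite for the inner product $\langle z,\Lambda z'\rangle$. Let $|\cdot|$ be the associated norm, and let $2\lambda>0$ be the smallest eigenvalue of $A$.

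Let $\bar g_{n+1}=g_{n+1}\un\{W_{n+1}\le n^{2/\ell},\,|\delta_n|\le1\}$. Since $\E[W_1^{\ell/2}]<\infty$, we have $\bar g_n=g_n$ for large $n$. We also have $\|\E_n(\bar g_{n+1}-g_{n+1})\|=O(n^{2/\ell-1})=O(n^{-1/2})$. The martingale differences $M_{n+1}=P(\bar g_{n+1}-\E_n\bar g_{n+1})$ satisfy $\|M_{n+1}\|\le Cn^{2/\ell}$ and $\E_n\|M_{n+1}\|^2\le C$. By \eqref{eq:mean},
\begin{equation}\label{eq:lin}
z_{n+1}=(\mathrm{Id}-\eta_{n+1}A)z_n-\eta_{n+1}M_{n+1}+\eta_{n+1}\,O\big(\|z_n\|^2+\|x_n\|+n^{-1/2}\big).
\end{equation}

\noindent\textbf{Step 4: Conclusion.}
We use the following fact. If $b_n>0$, $b_{n+1}/b_n=1+O(1/n)$ and $y_n\ge0$, then
\begin{equation}\label{eq:rec}
y_{n+1}\le(1-\lambda\eta_{n+1})y_n+\eta_{n+1}O(b_n)\qquad\Longrightarrow\qquad y_n=O(b_n).
\end{equation}
Indeed, for large $K$ and $n$, the bound $y_n\le Kb_n$ implies $y_{n+1}\le K(1-\lambda\eta_{n+1}/2)b_n\le Kb_{n+1}$, because $n\eta_n\to\infty$.

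Fix a large deterministic $n_1$. Define $z'_{n_1}=0$ and $z'_{n+1}=(\mathrm{Id}-\eta_{n+1}A)z'_n-\eta_{n+1}M_{n+1}$. In an eigenbasis of $A$, each coordinate of $z'_n$ is a sum of martingale differences with deterministic weights. These weights are bounded in absolute value by $\eta_k\prod_{k<j\le n}(1-2\lambda\eta_j)$, for $n_1<k\le n$. They are at most $\eta_n$, since $\eta_{j-1}(1-2\lambda\eta_j)\le\eta_j$ for large $j$. By \eqref{eq:rec}, the sum of their squares is $O(\eta_n)$. Freedman's inequality and the Borel--Cantelli lemma give
\[
|z'_n|=O\big(\sqrt{\eta_n\log n}+\eta_nn^{2/\ell}\log n\big).
\]
Let $b_n$ be the rate announced in the theorem, and note that $n^{-1/2}=O(b_n)$. Put $y_n=|z_n-z'_n|$. Since $z_n\to0$, we have $\|z_n\|^2=o(y_n+|z'_n|)$. Thus \eqref{eq:lin} shows that $y_n$ satisfies the hypothesis of \eqref{eq:rec}. We conclude that $z_n=O(b_n)$, and hence $e_n=O(b_n)$. Items $i)$ and $ii)$ follow by substitution. \qed

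\section{Standard properties of martingales}\label{app:standard}

\paragraph{L\'evy's lemma and martingale convergence \cite[Chapter 2]{HH}}
For events $A_n\in\F_n$, the series $\sum_n\un_{A_n}$ and $\sum_n\PP_n(A_{n+1})$ are almost surely both finite or both infinite. For square integrable martingale differences $d_n$ and predictable $\eta_n$, the series $\sum_n\eta_nd_n$ converges a.s.\ on the event $\{\sum_n\eta_{n+1}^2\E_nd_{n+1}^2<\infty\}$.

\paragraph{Robbins--Siegmund lemma \cite{RS}}
Let $D_n$, $A_n$ and $B_n$ be nonnegative and adapted. If $\E_nD_{n+1}\le D_n-A_n+B_n$ and $\sum_nB_n<\infty$ a.s., then almost surely $D_n$ converges and $\sum_nA_n<\infty$.

\paragraph{Freedman's inequality \cite{Freedman}}
Let $M$ be a finite sum of martingale differences bounded by $B$, whose conditional variances sum to at most $V$. Then $\PP(|M|\ge t)\le2\exp(-t^2/(2V+2Bt))$.

\paragraph{A lower bound on fluctuations}
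The following consequence of Burkholder's inequality also holds conditionally on an initial $\sigma$-field, with the same proof.

\begin{lemma}\label{lem:anti}
Let $d_1,\ldots,d_N$ be martingale differences with $\E|d_n|\ge c$ and $\E d_n^2\le C$. Let $\eta_n$ be deterministic, and put $Q=\sum_n\eta_n^2$ and $M=\sum_n\eta_nd_n$. Then $\PP(M\ge c_1\sqrt Q)\ge c_1$, where $c_1>0$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
We may assume that $Q=1$. Burkholder's inequality \cite[Theorem 2.10]{HH} states that $\|M\|_{3/2}\ge c'\|(\sum_n\eta_n^2d_n^2)^{1/2}\|_{3/2}$ for a universal $c'>0$. Since $(\sum_n\eta_n^2d_n^2)^{1/2}\ge\sum_n\eta_n^2|d_n|$, we get $\|M\|_{3/2}\ge c'c$. We also have $(\E|M|^{3/2})^2\le\E|M|\,\E M^2$ and $\E M^2\le C$. Hence $\E M_+=\E|M|/2$ is bounded below. The Paley--Zygmund inequality applied to $M_+$ concludes the proof.
\end{proof}

\section{Properties of a steep mirror map near a facet}\label{app:geo}

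The next proposition replaces \eqref{eq:regular} when no regularity is assumed. Its measure estimate uses the classical method of sliding paraboloids from the theory of elliptic equations \cite{CC,Savin}.

\begin{prop}\label{prop:gates}
Let $h$ be a steep mirror map, and let $w,u_1,u_2\in\Ups$ be distinct. Put
\[
\alpha(s)=\langle\nabla h(s),\bb_{u_2}-\bb_w\rangle,\qquad\beta(s)=\langle\nabla h(s),\bb_{u_1}-\bb_{u_2}\rangle .
\]
For almost every $\Sb$ in the facet $\{s_w=0\}$, there are $r_0\in(0,1]$, a closed set $\Gamma\subset[1,\infty)$ and a Borel function $\gamma\mapsto\beta^*_\gamma$ on $\Gamma$ such that:
\begin{itemize}
\item[$i)$] $\alpha(s)\to\infty$ as $s\to\Sb$, and $\alpha(s)\ge1$ when $\|s-\Sb\|\le r_0$;
\item[$ii)$] $\int_\Gamma d\gamma/\gamma=\infty$;
\item[$iii)$] if $\|s-\Sb\|\le r\le r_0$, $\gamma\in\Gamma$ and $\gamma\ge\alpha(s)$, then
\[
|\beta(s)-\beta^*_\gamma|\le5\sqrt{\gamma r\max\{\gamma-\alpha(s),\gamma r\}} .
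\]
\end{itemize}
\end{prop}

\begin{proof}
We use the coordinates $x=s_w$ and $y=(s_u)_{u\ne w,u_2}$, eliminating $s_{u_2}$. Then $\alpha=-\partial_xh$ and $\beta=\partial_{y_{u_1}}h$. The relative interior of the facet corresponds to $\Omega=\{y:y_u>0,\ \sum_uy_u<1\}$, and we write $\Sb=(0,y^*)$. It is enough to treat almost every $y^*$ in a closed ball $B=B(y_0,t_0)$ such that the closed ball $B'=B(y_0,3t_0)$ lies in $\Omega$.

\medskip
\noindent\textbf{Step 1: Proof of $i)$.}
As $s\to\Sb$, the gradient of $h$ in these coordinates tends to infinity. Let $v$ be a limit point of its direction. By monotonicity of the gradient, $\langle v,(0,y^*)-(x',y')\rangle\ge0$ for all $(x',y')$ in the domain. Hence $v=(-1,0)$, which gives $i)$.

\medskip
\noindent\textbf{Step 2: Definition of the gates.}
For $\gamma\ge1$ and $y\in\Omega$, let
\[
G_\gamma(y)=\inf\Big\{h(x,y)+\gamma x:\ 0<x<1-\sum_uy_u\Big\}.
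\]
The function $h$ is bounded below, since it has an affine minorant. So $G_\gamma$ is finite, convex in $y$ and $1$-Lipschitz in $\gamma$. For each small $x>0$, we have $\inf h\le G_\gamma\le\max_{B'}h(x,\cdot)+\gamma x$ on $B'$. Therefore $G_\gamma/\gamma\to0$ uniformly on $B'$ as $\gamma\to\infty$.

For $y^*\in B$, let $\Gamma(y^*)$ be the set of $\gamma\ge1$ for which some vector $v$ satisfies
\begin{equation}\label{eq:gate}
0\le G_\gamma(y)-G_\gamma(y^*)-\langle v,y-y^*\rangle\le\gamma\|y-y^*\|^2\qquad\text{whenever }\|y-y^*\|\le t_0 .
\end{equation}
By convexity, the upper bound alone forces $v=\nabla G_\gamma(y^*)$, and then implies the lower bound. We set $\beta^*_\gamma=v_{u_1}$. The set of pairs $(\gamma,y^*)$ with $\gamma\in\Gamma(y^*)$ is closed, because $G$ is jointly continuous and $v$ is locally bounded.

\medskip
\noindent\textbf{Step 3: Proof of $ii)$.}
Put $G=G_\gamma/\gamma$, and let $\varepsilon^2$ be its oscillation on $B'$. Take $\gamma$ so large that $\varepsilon\le t_0/2$. For $z\in B$, let $y$ maximize $G-\|\cdot-z\|^2$ on $B'$. Then $\|y-z\|\le\varepsilon$, and with $v=2(y-z)$,
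\begin{equation}\label{eq:touch}
G(\tilde y)\le G(y)+\langle v,\tilde y-y\rangle+\|\tilde y-y\|^2\qquad\text{for all }\tilde y\in B' .
\end{equation}
In particular, $v=\nabla G(y)$. Let $\mathcal C$ be the set of all these maximizers as $z$ ranges over $B$. It is a compact subset of $B(y_0,t_0+\varepsilon)$, and $\gamma\in\Gamma(y)$ for every $y\in\mathcal C\cap B$.

Take $y,y'\in\mathcal C$, with gradients $v,v'$. The point $\tilde y=y+(v'-v)/2$ lies in $B'$. Combining \eqref{eq:touch} with $G(\tilde y)\ge G(y')+\langle v',\tilde y-y'\rangle$ gives
\[
G(y)-G(y')-\langle v',y-y'\rangle\ge\tfrac14\|v-v'\|^2 .
\]
Adding the symmetric inequality, we get $\langle v-v',y-y'\rangle\ge\frac12\|v-v'\|^2$. The map $y\mapsto y-\frac12\nabla G(y)$ is therefore $1$-Lipschitz from $\mathcal C$ onto $B$. In Lebesgue measure, this gives $|\mathcal C|\ge|B|$, and so
\[
|\{y^*\in B:\gamma\notin\Gamma(y^*)\}|\le|B(y_0,t_0+\varepsilon)|-|B|\longrightarrow0\qquad\text{as }\gamma\to\infty .
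\]
By Fubini's theorem, the functions $y^*\mapsto\int_{2^k}^{2^{k+1}}\un_{\gamma\notin\Gamma(y^*)}\,d\gamma/\gamma$ tend to $0$ in $L^1(B)$. A subsequence tends to $0$ almost everywhere, which proves $ii)$ for almost every $y^*$.

\medskip
\noindent\textbf{Step 4: Proof of $iii)$.}
Decrease $r_0$ so that $2\sqrt{r_0}\le t_0$. Let $s=(x,y)$ be as in $iii)$, so that $x\le r$ and $\|y-y^*\|\le r$. Write $\alpha=\alpha(s)$ and $\beta=\beta(s)$. Let $|t|\le\sqrt r$ and $y_t=y+t\bb_{u_1}$. For every admissible $x'$, convexity and $\gamma\ge\alpha$ give
\[
h(x',y_t)+\gamma x'\ge h(x,y)+\alpha x+(\gamma-\alpha)x'+\beta t\ge G_\gamma(y)-(\gamma-\alpha)x+\beta t .
\]
Take the infimum over $x'$. Then use the upper bound of \eqref{eq:gate} at $y_t$ and its lower bound at $y$. This yields
\[
(\beta-\beta^*_\gamma)\,t\le\gamma(r+|t|)^2+(\gamma-\alpha)r .
\]
Let $D=\max\{\gamma-\alpha,\gamma r\}$, which is at most $\gamma$. Choose $|t|=\sqrt{Dr/\gamma}\in[r,\sqrt r]$, with the sign of $\beta-\beta^*_\gamma$. The right-hand side is then at most $5Dr$, which gives $iii)$.
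\end{proof}

\end{document}
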